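\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\X}{\mathsf{X}}
\newcommand{\cP}{\check{P}}
\newcommand{\cE}{\check{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}

\title{Subgeometric bounds for Markov chains\\ from a one-step inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Consider a Markov kernel $P$ on a measurable space $(\X,\mathcal{X})$. All
functions below are measurable. Given $f:\X\to[0,\infty)$ and a finite signed
measure $\mu$, write
\[
  \|\mu\|_f := |\mu|(f) = \sup\{|\mu(g)| : g \text{ bounded},\ |g|\le f\}\;,
\]
and let $\|\mu\|_{\TV}$ stand for the case $f\equiv1$. Two mutually singular
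probability measures are thus at distance $2$. The speed at which the chain
forgets its starting point can be measured by the series
\begin{equation}\label{eq:series}
  \sum_{n=0}^\infty r(n)\,\|P^n(x,\cdot)-P^n(x',\cdot)\|_f\;.
\end{equation}
We are mainly interested in the class $\Lambda$ of subgeometric rates: the
non-decreasing sequences $r$ with $r(0)\ge1$ such that $\log r(n)/n$, $n\ge1$,
is non-increasing and tends to $0$. Typical members are $(n+1)^\gamma$ and
$\exp(cn^a)$, with $\gamma,c>0$ and $0<a<1$.

Criteria for convergence at such rates go back to Nummelin and Tuominen
\cite{NT83} and to Tuominen and Tweedie \cite{TT94}. Douc, Moulines and
Soulier \cite[Theorem~1]{DMS06} bounded \eqref{eq:series} explicitly when
either $f$ or $r$ is constant. They assume only a one-step minorisation on a
set $C$, and their bounds involve the time needed by a bivariate chain to
reach $C\times C$. Their proof adds a bell variable to this chain and applies
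Lindvall's inequality. It then removes the bell variable by
\cite[Lemma~1]{DMR04}, cuts the trajectory at the successive visits to
$C\times C$, and absorbs one moment of the coupling time into another. Douc,
Guillin and Moulines \cite{DGM08} treat regeneration times along similar
lines. Under a drift condition, Andrieu, Fort and Vihola \cite{AFV15} bound
series of this type by the same coupling and a recursion over the visits.
Proofs without coupling times were given by Hairer and Mattingly \cite{HM11}
for geometric rates and by Ca\~nizo and Mischler \cite{CM21} for subgeometric
ones, but these start from Lyapunov conditions on $P$ and lead to different
bounds.

The purpose of this note is to deduce the theorem of \cite{DMS06} from one
pointwise inequality, which is checked by a single step of the chain and then
iterated. No coupling time is constructed, the strong Markov property is not
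used, and both bounds come out of the same computation. The hypothesis and the
constants are those of \cite{DMS06}, except for a factor $1/2$ in the total
variation bound, without which that bound is false (Remark~\ref{rem:half}).

The closest earlier argument is in the companion paper
\cite[Section~4]{DMS07}. It bounds $\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\TV}$ for
each fixed $n$, using the coupling construction, multiplicative compensators
and functions of the form $U_n+R(n)+\text{constant}$. Here
$R(n)=\sum_{k=0}^{n-1}r(k)$, and the $U_n$ are hitting time moments which
satisfy a sequence of drift conditions in the sense of \cite{TT94}. We borrow
these functions and make two changes. We give $U_n$ and $R(n)$ the unequal
weights $1+\delta$ and $\delta$, so that each step leaves a surplus which
covers one term of the series. We also test them directly against a sub-Markov
kernel, which makes the compensators unnecessary. Sub-Markov operators on the
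product space are themselves a known tool, see for instance \cite{BV13}.

For drift conditions under which the bounds are finite, and for examples, the
reader may consult \cite{DFMS04,DMS06,DMS07}.

\section{Explicit bounds under a minorisation condition}

We work under the following hypothesis.
\begin{itemize}
\item[(A1)] The inequality $P(x,\cdot)\ge\epsilon\nu$ holds for every $x$ in a
  non-empty set $C\in\mathcal{X}$, where $\epsilon\in(0,1]$ and $\nu$ is a
  probability measure.
\end{itemize}
For $x\in C$, set $Q(x,\cdot)=(1-\epsilon)^{-1}\{P(x,\cdot)-\epsilon\nu\}$ if
$\epsilon<1$, and $Q(x,\cdot)=\nu$ if $\epsilon=1$. Put $D=C\times C$. Fix any
Markov kernel $\cP$ on $\X\times\X$ such that the two marginals of
$\cP(x,x';\cdot)$ are
\[
  P(x,\cdot),\ P(x',\cdot)\quad\text{if }(x,x')\notin D\;,\qquad
  Q(x,\cdot),\ Q(x',\cdot)\quad\text{if }(x,x')\in D\;.
\]
Under the expectation $\cE_{x,x'}$, the process $(X_k,X'_k)$ is a Markov chain
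with kernel $\cP$ started at $(x,x')$. Its hitting time of $D$ and its return
time to $D$ are
\[
  \sigma=\inf\{k\ge0:(X_k,X'_k)\in D\}\;,\qquad
  \tau=\inf\{k\ge1:(X_k,X'_k)\in D\}\;.
\]
These times, and all the bounds below, may be infinite. We agree that
$0\cdot\infty=0$ and $R(0)=0$.

\begin{theorem}[Douc, Moulines and Soulier]\label{thm:main}
Suppose that \textup{(A1)} holds and let $x,x'\in\X$.

\smallskip\noindent
\textup{(i)} If $r\in\Lambda$ and $\delta>0$, then
\begin{equation}\label{eq:tv}
  \frac12\sum_{n=0}^\infty r(n)\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\TV}
  \le(1+\delta)\,\cE_{x,x'}\Big[\sum_{k=0}^{\sigma}r(k)\Big]
  +\frac{1-\epsilon}{\epsilon}\,M\;,
\end{equation}
where $R^*=\sup_{(y,y')\in D}\cE_{y,y'}\big[\sum_{k=1}^{\tau}r(k)\big]$ and
\[
  M=\sup_{n\ge0}\big\{(1+\delta)R^*r(n)
  -\epsilon(1-\epsilon)\delta R(n+1)\big\}_+\;.
\]
\textup{(ii)} If $W:\X\times\X\to[1,\infty)$ and $f:\X\to[0,\infty)$ satisfy
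$f(y)+f(y')\le W(y,y')$ for all $y,y'$, then
\begin{equation}\label{eq:f}
  \sum_{n=0}^\infty\|P^n(x,\cdot)-P^n(x',\cdot)\|_f
  \le\cE_{x,x'}\Big[\sum_{k=0}^{\sigma}W(X_k,X'_k)\Big]
  +\frac{1-\epsilon}{\epsilon}\,W^*\;,
\end{equation}
where $W^*=\sup_{(y,y')\in D}\cE_{y,y'}\big[\sum_{k=1}^{\tau}W(X_k,X'_k)\big]$.
\end{theorem}

\begin{remark}\label{rem:half}
In \cite{DMS06} the series start at $n=1$, and the supremum defining $M$ has
an extra term involving $r(-1)$. Both differences can only weaken the bounds.
Moreover, \eqref{eq:tv} is printed there without the factor $1/2$. That form
is correct for the distance $\sup_A|P^n(x,A)-P^n(x',A)|$, for which it is
exactly \eqref{eq:tv}, but not for the norm $\|\cdot\|_{\TV}$. Indeed, let the
chain move deterministically from $x\in\mathbb{N}$ to $(x-1)_+$, and take
$C=\{0\}$, $\epsilon=1$, $r\equiv1$ and $(x,x')=(N,0)$. The sum of the norms
over $n\ge1$ is $2(N-1)$, while the right-hand side of \eqref{eq:tv} is
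$(1+\delta)(N+1)$. Hence $1/2$ cannot be replaced by any larger absolute
constant.
\end{remark}

\begin{remark}
The last term of \eqref{eq:tv} vanishes if $\epsilon=1$, and is finite if
$\epsilon<1$ and $R^*<\infty$. To see this, fix $j$. For $n>j$ we have
$r(n-j)/r(n)\ge r(n)^{-j/n}$, which tends to $1$. Since $j$ is arbitrary,
$R(n+1)/r(n)\to\infty$, so only finitely many terms in the definition of $M$
are positive.
\end{remark}

The interpolated bound of \cite[Corollary~1]{DMS06} follows from the same
proof.

\begin{corollary}\label{cor:interp}
Suppose that \textup{(A1)} holds, and let $r\in\Lambda$, $\delta>0$,
$\rho\in[0,1]$ and $W:\X\times\X\to[1,\infty)$. Let $\alpha,\beta$ be positive
functions with $\alpha(u)\beta(v)\le\rho u+(1-\rho)v$ for $u,v\ge1$. If
$f\ge0$ and $f(y)+f(y')\le\beta(W(y,y'))$ for all $y,y'$, then
\begin{multline*}
  \sum_{n=0}^\infty\alpha(r(n))\|P^n(x,\cdot)-P^n(x',\cdot)\|_f
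  \le\rho(1+\delta)\,\cE_{x,x'}\Big[\sum_{k=0}^{\sigma}r(k)\Big]\\
  +(1-\rho)\,\cE_{x,x'}\Big[\sum_{k=0}^{\sigma}W(X_k,X'_k)\Big]
  +\frac{1-\epsilon}{\epsilon}\{\rho M+(1-\rho)W^*\}\;.
\end{multline*}
\end{corollary}

\subsection{Arbitrary rate sequences}

The two parts of Theorem~\ref{thm:main} are special cases of one inequality,
which needs no regularity of $r$. It is established in Steps~1 and~2 of
Section~\ref{sec:proof}.

\begin{proposition}\label{prop:general}
Suppose that \textup{(A1)} holds. Let $r$ be any non-negative sequence, let
$\delta\ge0$, and let $f$ and $W$ be as in
Theorem~\ref{thm:main}\textup{(ii)}. Define
\begin{align}
  B(n)&=\sup_{(y,y')\in D}
  \cE_{y,y'}\Big[\sum_{k=1}^{\tau}r(n+k)W(X_k,X'_k)\Big]\;,\label{eq:B}\\
  m&=\sup_{n\ge0}\Big\{(1+\delta)\frac{1-\epsilon}{\epsilon}B(n)
  -\delta R(n+1)\Big\}_+\;.\label{eq:m}
\end{align}
Then, for all $x,x'\in\X$,
\[
  \sum_{n=0}^\infty r(n)\|P^n(x,\cdot)-P^n(x',\cdot)\|_f
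  \le(1+\delta)\,\cE_{x,x'}\Big[\sum_{k=0}^{\sigma}r(k)W(X_k,X'_k)\Big]+m\;.
\]
\end{proposition}

Conventions on subgeometric sequences vary. The next two remarks, which are
not used in the proof, deal with the variants. In both we take $W\equiv1$ and
$f\equiv1/2$.

\begin{remark}
The normalisation $r(0)=1$ is imposed in \cite{DMS07}, whereas \cite{DMS06}
says nothing about $r(0)$. In fact \eqref{eq:tv} remains true if
$0\le r(0)<1$. Put $c=\epsilon(1-\epsilon)\delta$ and apply
Proposition~\ref{prop:general} with $\delta'=(1-\epsilon)^2\delta\le\delta-c$
in place of $\delta$, so that
\[
  m=\frac{1-\epsilon}{\epsilon}\,
  \sup_{n\ge0}\{(1+\delta')B(n)-cR(n+1)\}_+\;.
\]
The terms with $n\ge1$ are at most $M$, because $B(n)\le R^*r(n)$ as in Step~4
below. For $n=0$, use $B(0)=R^*\ge r(1)\ge1$ to get
\[
  (1+\delta')R^*-c\,r(0)\le r(1)\{(1+\delta)R^*-c\}-c\,r(0)
  =(1+\delta)R^*r(1)-cR(2)\le M\;.
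\]
\end{remark}

\begin{remark}
Some authors also call $r$ subgeometric when $c_1r_0\le r\le c_2r_0$ for some
$r_0\in\Lambda$ and $c_1,c_2>0$. Then $r(n+k)\le\kappa\,r(n)r(k)$ with
$\kappa=c_2/c_1^2$, and Proposition~\ref{prop:general} gives \eqref{eq:tv}
with $\kappa R^*$ in place of $R^*$. Some such change is necessary. Take
$\X=C=\{0,1\}$, $P(x,\cdot)=(1-\epsilon)\delta_x+\epsilon\nu$, $\epsilon=1/4$,
$\delta=1$, $x\ne x'$ and $r\equiv t\in(0,1/6)$. The terms $n\ge1$ on the left
of \eqref{eq:tv} add up to $3t$, while the unmodified right-hand side is at
most $2t+6t^2$. The proposition also applies to $r(n)=n^\gamma$, for which
$B(n)\le(n+1)^\gamma R^*$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $r$, $\delta$, $W$, $B(n)$ and $m$ be as in
Proposition~\ref{prop:general}. Define a sub-Markov kernel on $\X\times\X$ by
\[
  K(x,x';\cdot)=\{1-\epsilon\one_D(x,x')\}\,\cP(x,x';\cdot)\;.
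\]

\begin{step}
\emph{For $f\ge0$, write $\bar f(x,x')=f(x)+f(x')$. Then, for all $n\ge0$,}
\begin{equation}\label{eq:dom}
  \|P^n(x,\cdot)-P^n(x',\cdot)\|_f\le K^n\bar f(x,x')\;.
\end{equation}
\end{step}

This is the coupling inequality \cite[(4.3)]{DMS07} in operator form. Here is
a direct proof.

\begin{proof}
For bounded $g$, put $\Delta g(x,x')=g(x)-g(x')$. The marginals of
$K(x,x';\cdot)$ are obtained by removing the same measure
$\epsilon\one_D(x,x')\nu$ from $P(x,\cdot)$ and from $P(x',\cdot)$. Hence
$\Delta Pg=K\Delta g$. If $|g|\le f$, it follows that
$|\Delta P^ng|=|K^n\Delta g|\le K^n\bar f$.
\end{proof}

\begin{step}
\emph{Set $U_n(x,x')=\cE_{x,x'}\big[\sum_{k=0}^{\sigma}r(n+k)W(X_k,X'_k)\big]$.
Then}
\begin{equation}\label{eq:pot}
  \sum_{n=0}^\infty r(n)K^nW\le(1+\delta)U_0+m\;.
\end{equation}
\end{step}

\begin{proof}
We may assume that $m<\infty$. By the Markov property at time $1$,
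$\cP U_{n+1}(x,x')=\cE_{x,x'}\big[\sum_{k=1}^{\tau}r(n+k)W(X_k,X'_k)\big]$.
Therefore
\[
  U_n=r(n)W+\one_{D^c}\,\cP U_{n+1}\;,\qquad\text{and}\qquad
  \cP U_{n+1}\le B(n)\ \text{ on }D\;.
\]
Put $a_n=m+\delta R(n)$ and $h_n=(1+\delta)U_n+a_n$. By \eqref{eq:m},
$(1-\epsilon)(1+\delta)B(n)\le\epsilon a_{n+1}$, so that
\begin{align*}
  Kh_{n+1}&\le(1-\epsilon)\{(1+\delta)B(n)+a_{n+1}\}\le a_{n+1}
  &&\text{on }D\;,\\
  Kh_{n+1}&=(1+\delta)\cP U_{n+1}+a_{n+1}&&\text{on }D^c\;.
\end{align*}
Since $W\ge1$, we also have $a_{n+1}\le a_n+\delta r(n)W$. This gives the
one-step inequality
\begin{equation}\label{eq:onestep}
  r(n)W+Kh_{n+1}\le(1+\delta)\{r(n)W+\one_{D^c}\,\cP U_{n+1}\}+a_n=h_n\;.
\end{equation}
By induction, $\sum_{n=0}^{N-1}r(n)K^nW+K^Nh_N\le h_0$ for every $N$. Drop the
non-negative term $K^Nh_N$ and let $N\to\infty$. No subtraction has been made,
so the argument is valid even where $U_n$ is infinite.
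\end{proof}

When $\bar f\le W$, \eqref{eq:dom} and \eqref{eq:pot} together prove
Proposition~\ref{prop:general}.

\begin{step}
Choose $r\equiv1$ and $\delta=0$. Then $B(n)=W^*$ and
$m=\epsilon^{-1}(1-\epsilon)W^*$, which proves \eqref{eq:f}.
\end{step}

\begin{step}
Choose $r\in\Lambda$, $W\equiv1$ and $f\equiv1/2$. For $n,k\ge1$,
\[
  \log r(n+k)=n\,\frac{\log r(n+k)}{n+k}+k\,\frac{\log r(n+k)}{n+k}
  \le\log r(n)+\log r(k)\;.
\]
Thus $B(n)\le R^*r(n)$ for $n\ge1$, and also for $n=0$ because $r(0)\ge1$.
Since $(1-\epsilon)^2\le1$,
\[
  m\le\sup_{n\ge0}\Big\{(1+\delta)\frac{1-\epsilon}{\epsilon}R^*r(n)
  -(1-\epsilon)^2\delta R(n+1)\Big\}_+=\frac{1-\epsilon}{\epsilon}\,M\;.
\]
This proves \eqref{eq:tv} and completes the proof of the theorem. \qed
\end{step}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
We have $\alpha(r(n))\bar f\le\rho\,r(n)+(1-\rho)W$. By \eqref{eq:dom}, the
$n$-th term of the series is at most
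$\rho\,r(n)K^n1(x,x')+(1-\rho)K^nW(x,x')$. Sum over $n$ and apply
\eqref{eq:pot} with the choices of Steps~4 and~3 respectively.
\end{proof}

\end{document}
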